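# A SHORT PROOF OF DUPUIS' LARGE DEVIATIONS THEOREM FOR RECURSIVE ALGORITHMS WITH STATE DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

Dupuis (1988) proved a large deviations principle for processes with uniformly Lipschitz paths whose increments have conditional exponential moments described, over short times, by a function $H(x,\alpha)$. We derive both bounds from one exponential moment estimate. The upper bound follows from Chebyshev's inequality. For the lower bound we take $\alpha$ proportional to the displacement of the target path from the process, and integrate by parts. No change of measure, regularization of the process or approximation of the target path is needed. The lower bound retains Dupuis' Lipschitz condition on $H$ in $x$, but does not require differentiability in $\alpha$. Under the hypotheses of the lower bound, both estimates are uniform over the given compact set of initial conditions.

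## 1. Introduction

Let $x^\varepsilon(\cdot)$ be the piecewise linear interpolation, with time step $\varepsilon$, of a recursion

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n),\qquad X_0^\varepsilon=x\in\mathbb R^d, \tag{1.1}$$

where $b$ is bounded and the law of the noise may depend on the state. We regard $x^\varepsilon$ as a random element of $C_x[0,1]$, the space of continuous paths from $x$ with the supremum norm $\|\cdot\|$. A large deviations principle (L.D.P.) with functional $S_x$ consists of four statements, in which $A\subset C_x[0,1]$ is any Borel set:

(i) $S_x$ is lower semicontinuous (l.s.c.).

(ii) $\Phi_x(s)=\{\phi\in C_x[0,1]:S_x(\phi)\le s\}$ is compact for all $s<\infty$.

(iii) $\limsup_{\varepsilon\to0}\varepsilon\log P_x\{x^\varepsilon\in A\}\le-\inf_{\bar A}S_x$.

(iv) $\liminf_{\varepsilon\to0}\varepsilon\log P_x\{x^\varepsilon\in A\}\ge-\inf_{A^0}S_x$.

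Extending work of Freidlin [8] and of Azencott and Ruget [1], Dupuis [6, Theorems 2.1 and 3.2] established (i)–(iv) from assumptions on the conditional exponential moments of the increments of $x^\varepsilon$. Our purpose is to give a short, self-contained proof of that result.

The difficult statement is (iv). Its proof in [6] develops stability estimates for Legendre transforms and subdifferentials, and uses them to obtain a version of Gärtner's theorem [9] that tolerates errors. It then adds a small Wiener process, approximates the target path, and joins estimates on short intervals. Recent proofs of related results also construct a new law under which the target is typical. Borovkov and Borovkov [3] use a change of measure when $H$ is essentially smooth and independent of $x$. Hult, Lindhe, Nyquist and Wu [10] use nearly optimal controls and weak convergence for algorithms with Markov noise and decreasing steps.

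We make no such construction. In outline, the functional

$$Z(\psi)\approx\int_0^1\big[\langle\alpha,\dot\psi\rangle-H(\psi,\alpha)\big]\,dt$$

satisfies $\varepsilon\log E_xe^{Z(x^\varepsilon)/\varepsilon}\approx0$, even when $\alpha(t)$ depends on $\psi(t)$. If $\alpha$ is a suitable large multiple of $\phi-\psi$, then for every possible sample path $\psi$,

$$Z(\psi)\le S_x(\phi)-\lambda\int_0^1|\phi-\psi|^2dt+\text{a small error},$$

with $\lambda$ as large as we please. Paths far from $\phi$ therefore contribute almost nothing to the expectation. The paths near $\phi$ must supply it, and this bounds their probability from below.

The ingredients have precedents. Our proof of the upper bound is the standard combination of Chebyshev's inequality and compactness; compare Liptser and Pukhalskii [11] and de Acosta [5]. Exponentials with path dependent $\alpha$ also underlie Puhalskii's maxingale method (see [12]). The quadratic penalty, and the way it absorbs a Lipschitz condition on $H$, are borrowed from comparison proofs for viscosity solutions (see [4]). Feng and Kurtz [7] use such comparison principles to obtain large deviations for Markov processes through nonlinear semigroups. Steering in the direction of the current error goes back at least to Blackwell [2]. Our contribution is to apply the penalty directly to the sample path and the target inside the exponent, so that the lower bound follows from a pathwise inequality. We do not know of an earlier proof along these lines.

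**The model.** As in [6], the form (1.1) plays no further role. Fix a compact set $F\subset\mathbb R^d$. For each $x\in F$ we are given processes $x^\varepsilon$, $\varepsilon>0$, with paths in $C_x[0,1]$ under a probability $P_x$.

**Assumption A1.** There is $K<\infty$ such that the paths of all these processes are a.s. $K$-Lipschitz.

**Notation.** Let $\mathscr K$ be the set of $K$-Lipschitz paths that start in $F$. It is compact by Ascoli's theorem. For a set $B$ of paths, $B^h$ is the set of paths at distance at most $h$ from $B$. We write $D^\Delta\phi(t)=\phi(t+\Delta)-\phi(t)$.

Section 2 contains the moment estimate and the proof of (i)–(iii). Section 3 proves (iv) and the uniform forms of both bounds. Section 4, which the proofs do not use, discusses the hypotheses. It shows in particular that a uniformity claim made alongside Theorem 2.1 of [6] needs more than the hypotheses of that theorem. We prove that claim under the hypotheses of the lower bound.

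## 2. Upper bounds

Given a function $H$ and $\sigma$-algebras $\mathscr F^\varepsilon(t)\supset\sigma(x^\varepsilon(s),s\le t)$, which may depend on $x$, define the remainder

$$R_x^{\varepsilon,\Delta}(t,\alpha)=\frac\varepsilon\Delta\log E_x\Big[e^{\langle\alpha,D^\Delta x^\varepsilon(t)\rangle/\varepsilon}\,\Big|\,\mathscr F^\varepsilon(t)\Big]-H(x^\varepsilon(t),\alpha).$$

**Assumption A2.** The function $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is upper semicontinuous in $x$ and convex in $\alpha$. For each $\gamma>0$ there is $\Delta_0>0$ such that, whenever $0<\Delta<\Delta_0$, $t\in[0,1-\Delta]$ and $\alpha\in\mathbb R^d$,

$$\limsup_{\varepsilon\to0}\ \sup_{x\in F}\ \operatorname*{ess\,sup}_\omega\ R_x^{\varepsilon,\Delta}(t,\alpha)\le\gamma(1+|\alpha|). \tag{2.1}$$

We also adopt the standing convention of [6] that $H(x,\alpha)\le K|\alpha|$; see Section 4.1. Put

$$L(x,\beta)=\sup_\alpha\big[\langle\alpha,\beta\rangle-H(x,\alpha)\big],\qquad S(\phi)=\int_0^1L(\phi,\dot\phi)\,dt,$$

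with $S(\phi)=\infty$ when $\phi$ is not absolutely continuous. Let $S_x$ be the restriction of $S$ to $C_x[0,1]$, and let $\Phi(s)=\bigcup_{x\in F}\Phi_x(s)$. The convention makes $L(x,\beta)$ infinite for $|\beta|>K$, so

$$\Phi(s)\subset\mathscr K\qquad\text{for all }s<\infty. \tag{2.2}$$

**Theorem 2.1.** *Under* A1 *and* A2, *with the convention above, statements* (i), (ii) *and* (iii) *hold for every $x\in F$. Moreover, for every closed $C\subset\mathscr K$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon\log\sup_{x\in F}P_x\{x^\varepsilon\in C\}\le-\inf_CS. \tag{2.3}$$

The proof needs two lemmas. From now on the mesh $\Delta$ has the form $2^{-k}$. A *step function* is a map $\alpha:[0,1)\to\mathbb R^d$ that is constant on the intervals $[i\Delta,i\Delta+\Delta)$ for some such $\Delta$. For a step function $\alpha$ and $\psi\in\mathscr K$, let

$$G(\alpha,\psi)=\int_0^1\big[\langle\alpha(t),\dot\psi(t)\rangle-H(\psi(t),\alpha(t))\big]\,dt.$$

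Define $G_\Delta(\alpha,\psi)$ in the same way, with $\psi(\Delta\lfloor t/\Delta\rfloor)$ as the first argument of $H$.

A *feedback* with mesh $\Delta$ and values in a finite set $V\subset\mathbb R^d$ is a family of Borel maps $a_i:\mathbb R^d\to V$, $0\le i<1/\Delta$. It assigns to each path $\psi$ the step function $\alpha^\psi$ equal to $a_i(\psi(i\Delta))$ on $[i\Delta,i\Delta+\Delta)$, and the number

$$Z(\psi)=G_\Delta(\alpha^\psi,\psi).$$

**Lemma 2.1.** *Fix a finite set $V$ and $\theta>0$. For every sufficiently small $\Delta$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $x\in F$ and all feedbacks with mesh $\Delta$ and values in $V$,*

$$E_xe^{Z(x^\varepsilon)/\varepsilon}\le e^{\theta/\varepsilon}. \tag{2.4}$$

*If* (2.1) *holds with $|R|$ in place of $R$, then in the same sense*

$$E_xe^{Z(x^\varepsilon)/\varepsilon}\ge e^{-\theta/\varepsilon}. \tag{2.5}$$

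*Proof.* Choose $\gamma$ with $\gamma(1+|a|)<\theta$ for all $a\in V$, and let $\Delta<\Delta_0$. There are finitely many pairs $(i,a)$. Hence for all small $\varepsilon$ we have $R_x^{\varepsilon,\Delta}(i\Delta,a)\le\theta$ a.s., for every such pair and every $x\in F$.

Write $\alpha_i=a_i(x^\varepsilon(i\Delta))$. Then $Z(x^\varepsilon)=\sum_iY_i$, where

$$Y_i=\langle\alpha_i,D^\Delta x^\varepsilon(i\Delta)\rangle-\Delta H(x^\varepsilon(i\Delta),\alpha_i).$$

Both $\alpha_i$ and $Y_0,\dots,Y_{i-1}$ are $\mathscr F^\varepsilon(i\Delta)$-measurable, and

$$E_x\big[e^{Y_i/\varepsilon}\mid\mathscr F^\varepsilon(i\Delta)\big]=\sum_{a\in V}1_{\{\alpha_i=a\}}\exp\big(\Delta R_x^{\varepsilon,\Delta}(i\Delta,a)/\varepsilon\big)\le e^{\theta\Delta/\varepsilon}.$$

Removing the $1/\Delta$ factors $e^{Y_i/\varepsilon}$ by conditioning, last factor first, gives (2.4). Under the two-sided hypothesis each conditional expectation is also at least $e^{-\theta\Delta/\varepsilon}$, which gives (2.5). □

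**Lemma 2.2.** (a) *For each step function $\alpha$, the maps $G(\alpha,\cdot)$ and $G_\Delta(\alpha,\cdot)$ are l.s.c. on $\mathscr K$, and $\liminf_{\Delta\to0}G_\Delta(\alpha,\phi)\ge G(\alpha,\phi)$ for $\phi\in\mathscr K$.*

(b) *For $\phi\in\mathscr K$ we have $S(\phi)=\sup_\alpha G(\alpha,\phi)$, the supremum being over step functions.*

*Proof.* (a) The term $\int\langle\alpha,\dot\phi\rangle\,dt$ is a linear function of finitely many values of $\phi$, so it is continuous. For each of the finitely many values $a$ of $\alpha$, the function $-H(\cdot,a)$ is l.s.c., and hence bounded below on compact sets. All three assertions now follow from Fatou's lemma.

(b) The definition of $L$ gives $G(\alpha,\phi)\le S(\phi)$. For the converse, let $v_1,v_2,\dots$ be dense in $\mathbb R^d$ and set

$$f_j(t)=\langle v_j,\dot\phi(t)\rangle-H(\phi(t),v_j).$$

Each $f_j$ is bounded below. Finite convex functions are continuous, so $L(\phi,\dot\phi)=\sup_jf_j$. By monotone convergence, $\int\max_{j\le n}f_j\,dt\uparrow S(\phi)$.

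Fix $n$, and let $\alpha^*(t)$ be the first of $v_1,\dots,v_n$ that attains the maximum at $t$. On each dyadic interval of length $2^{-k}$, let $\alpha_k$ be a value that $\alpha^*$ takes there on a set of largest measure. By Lebesgue's density theorem, for a.e. $t$ we have $\alpha_k(t)=\alpha^*(t)$ for all large $k$. Fatou's lemma gives $\liminf_kG(\alpha_k,\phi)\ge\int\max_{j\le n}f_j\,dt$. Now let $n\to\infty$. □

*Proof of Theorem 2.1.* By Lemma 2.2, $S$ is l.s.c. on $\mathscr K$. In view of (2.2), every $\Phi_x(s)$ is a closed subset of $\mathscr K$. This proves (i) and (ii).

Let $s<\inf_CS$ and $\theta>0$. Given $\phi\in C$, choose a step function $\alpha$ with $G(\alpha,\phi)>s$. Take $\Delta$ so small that $G_\Delta(\alpha,\phi)>s$ and that Lemma 2.1 applies to $\alpha$, viewed as a feedback consisting of constant maps. Then

$$U=\{\psi\in\mathscr K:G_\Delta(\alpha,\psi)>s\}$$

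is an open neighborhood of $\phi$ in $\mathscr K$. By (2.4) and Chebyshev's inequality, for small $\varepsilon$,

$$\sup_{x\in F}P_x\{x^\varepsilon\in U\}\le e^{(-s+\theta)/\varepsilon}.$$

Finitely many such sets cover $C$, so the left side of (2.3) is at most $-s+\theta$. This proves (2.3). Taking $C=\bar A\cap\mathscr K$ gives (iii). □

## 3. Lower bounds

We now require the moment estimate in both directions.

**Assumption A3′.** Assumption A2 holds with $|R|$ in place of $R$ in (2.1), and there is $\bar K\in(0,\infty)$ such that, for all $y,z,\alpha\in\mathbb R^d$,

$$|H(y,\alpha)-H(z,\alpha)|\le\bar K|y-z|(1+|\alpha|). \tag{3.1}$$

**Remark.** Assumption A3 of [6] asks for (3.1), for the two-sided estimate with $\gamma=\bar K\Delta$, and for $H$ to be convex and continuously differentiable in $\alpha$. It implies A3′, with $\Delta_0=\gamma/\bar K$. The next theorem therefore contains [6, Theorem 3.2].

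**Theorem 3.1.** *Under* A1 *and* A3′, *statements* (i)–(iv) *hold for every $x\in F$. Moreover, given $s_0\ge0$ and $h>0$, there are $\rho>0$ and $\varepsilon_0>0$ such that*

$$\varepsilon\log P_x\{\|x^\varepsilon-\phi\|\le h\}\ge-S(\phi)-h \tag{3.2}$$

*whenever $\varepsilon\le\varepsilon_0$, $\phi\in\Phi(s_0)$, $x\in F$ and $|x-\phi(0)|\le\rho$.*

The proof combines (2.5) with one deterministic inequality. For $\lambda>0$ define the weight

$$w(t)=\lambda e^{(2\bar K+4)(1-t)},\qquad0\le t\le1.$$

**Lemma 3.1.** *Let $\phi,\psi\in\mathscr K$ and $u=\phi-\psi$. If a step function $\alpha$ satisfies $|\alpha-wu|\le\eta\le1$ on $[0,1)$, then*

$$G(\alpha,\psi)\le S(\phi)-\lambda\int_0^1|u|^2dt+\frac{\bar K^2}\lambda+2K\eta+\frac12w(0)|u(0)|^2.$$

*Proof.* We use the definition of $L$, condition (3.1), and the bounds $|\dot u|\le2K$ and $|\alpha|\le1+w|u|$. For a.e. $t$,

$$
\begin{aligned}
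\langle\alpha,\dot\psi\rangle-H(\psi,\alpha)
&=\big[\langle\alpha,\dot\phi\rangle-H(\phi,\alpha)\big]-\langle\alpha,\dot u\rangle+\big[H(\phi,\alpha)-H(\psi,\alpha)\big]\\
&\le L(\phi,\dot\phi)-w\langle u,\dot u\rangle+2K\eta+\bar K|u|\,(2+w|u|)\\
&=L(\phi,\dot\phi)-\frac d{dt}\Big(\frac12w|u|^2\Big)+2K\eta+2\bar K|u|-2w|u|^2.
\end{aligned}
$$

The last line uses $\dot w=-(2\bar K+4)w$. Since $w\ge\lambda$ and $2\bar K|u|\le\bar K^2/\lambda+\lambda|u|^2$, the last two terms sum to at most $\bar K^2/\lambda-\lambda|u|^2$. Integrate, and discard the term $-\frac12w(1)|u(1)|^2$. □

*Proof of Theorem 3.1.* Statements (i)–(iii) come from Theorem 2.1. Statement (iv) follows by applying (3.2) to each $\phi\in A^0$ with $S_x(\phi)<\infty$ and letting $h\to0$. It remains to prove (3.2).

Since $\mathscr K$ is compact, there is $m>0$ such that $\int_0^1|\phi-\psi|^2dt\ge m$ whenever $\phi,\psi\in\mathscr K$ and $\|\phi-\psi\|\ge h$. Put $\theta=h/6$. We make the following choices in order. None of them depends on $\phi$ or $x$.

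1. Choose $\lambda$ with $\bar K^2/\lambda\le\theta$ and $\lambda m\ge s_0+h$. This fixes $w$.

2. Choose $\eta\in(0,1]$ and $\rho>0$ with $2K\eta\le\theta$ and $\frac12w(0)\rho^2\le\theta$.

3. Let $V$ be a finite $\eta/2$-net of the closed ball in $\mathbb R^d$ with center $0$ and radius $w(0)\operatorname{diam}\mathscr K$. Let $\pi(z)$ be the point of $V$ nearest to $z$, with ties broken in a fixed order.

4. Choose $\Delta$ so small that Lemma 2.1 applies to $V$ and $\theta$, that $\bar KK\Delta(1+\max_{a\in V}|a|)\le\theta$, and that every function $w\,(\phi-\psi)$ with $\phi,\psi\in\mathscr K$ varies by at most $\eta/2$ on intervals of length $\Delta$. The last requirement can be met because these functions have a common Lipschitz constant.

Now let $\phi\in\Phi(s_0)$, and let $x\in F$ satisfy $|x-\phi(0)|\le\rho$. Use the feedback

$$a_i(y)=\pi\big(w(i\Delta)\,(\phi(i\Delta)-y)\big).$$

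For every $\psi\in\mathscr K$, choices 3 and 4 give $|\alpha^\psi-w\,(\phi-\psi)|\le\eta$. Condition (3.1) and choice 4 give $Z(\psi)\le G(\alpha^\psi,\psi)+\theta$. When $\psi(0)=x$, Lemma 3.1 therefore yields

$$Z(\psi)\le S(\phi)+4\theta-\lambda\int_0^1|\phi-\psi|^2dt. \tag{3.3}$$

Let $p=P_x\{\|x^\varepsilon-\phi\|\le h\}$. Insert (3.3) in (2.5), and split the expectation according to whether $\|x^\varepsilon-\phi\|\le h$. For all $\varepsilon$ below a threshold independent of $\phi$ and $x$,

$$e^{-\theta/\varepsilon}\le E_xe^{Z(x^\varepsilon)/\varepsilon}\le e^{(S(\phi)+4\theta)/\varepsilon}\big(p+e^{-\lambda m/\varepsilon}\big).$$

Since $\lambda m\ge S(\phi)+6\theta$, it follows that

$$p\ge e^{-(S(\phi)+5\theta)/\varepsilon}-e^{-(S(\phi)+6\theta)/\varepsilon}=\big(e^{\theta/\varepsilon}-1\big)\,e^{-(S(\phi)+h)/\varepsilon}.$$

The first factor on the right exceeds $1$ when $\varepsilon\le\theta$. This proves (3.2). □

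The L.D.P. is now proved, and (3.2) with $x=\phi(0)$ is the uniform lower bound of [6]. The matching uniform upper bound is a consequence of the two theorems.

**Corollary 3.1.** *Assume* A1 *and* A3′. *Given $s_0\ge0$ and $h>0$, there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $x\in F$ and $s\in[0,s_0]$,*

$$\varepsilon\log P_x\{x^\varepsilon\notin\Phi_x(s)^h\}\le-s+h. \tag{3.4}$$

*Proof.* Put $\theta=h/3$, and take $\rho\le\theta$ from Theorem 3.1 applied with $s_0$ and $\theta$. For $r\le s_0$, let $C_r$ be the closed set of paths in $\mathscr K$ at distance at least $\rho$ from $\Phi(r)$. If $\Phi(r)$ is empty, $C_r=\mathscr K$.

Suppose that $\psi\in\mathscr K\setminus C_r$ starts at $x$, and pick $\phi\in\Phi(r)$ with $\|\psi-\phi\|<\rho$. Comparing (3.2) with (iii) on the closed set $\{\phi\}^\theta\cap C_x[0,1]$ shows that the infimum of $S_x$ over this set is at most $r+\theta$. By (ii) the infimum is attained. Hence $\psi\in\Phi_x(r+\theta)^{2\theta}$.

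Given $s\in[0,s_0]$, choose $r\in\theta\mathbb Z$ with $s-2\theta<r\le s-\theta$. We have just shown that

$$P_x\{x^\varepsilon\notin\Phi_x(s)^h\}\le P_x\{x^\varepsilon\in C_r\}.$$

Only finitely many values of $r$ occur, and $S>r$ on $C_r$. By (2.3), for all small $\varepsilon$, uniformly in $x$ and $s$, the right side is at most $e^{(-r+\theta)/\varepsilon}\le e^{(-s+h)/\varepsilon}$. □

## 4. On the assumptions

Dupuis [6, Section 4] discusses the verification of A2 and A3 for several classes of noise. We add three observations on the roles of the hypotheses.

**4.1. The convention $H\le K|\alpha|$.** The proofs use this bound only through (2.2), and (iii) does not use it at all. Under A2 alone some growth restriction is needed for (ii), because A2 remains true when $H$ is increased.

Under A3′ the convention can be dropped. Taking $t=0$ in the two-sided estimate gives $H(x,\alpha)\le K|\alpha|$ for $x\in F$. By (3.1), $L(y,\beta)<\infty$ then forces $|\beta|\le K+\bar K|y-x|$. Gronwall's inequality shows that a path of finite action starting in $F$ is $Ke^{\bar K}$-Lipschitz. Thus (2.2) holds once $K$ is replaced by $Ke^{\bar K}$.

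**4.2. A3′ is strictly weaker than A3.** Let $d=1$, and let the velocity of $x^\varepsilon$ on successive time blocks of length $\sqrt\varepsilon$ be given by independent fair signs. Use the natural filtration. Apart from a set of length at most $2\sqrt\varepsilon$, the interval $[t,t+\Delta]$ consists of complete blocks whose signs are independent of $\mathscr F^\varepsilon(t)$. Since

$$\sqrt\varepsilon\log\cosh(\alpha/\sqrt\varepsilon)\to|\alpha|,$$

A3′ holds with the nondifferentiable function $H(x,\alpha)=|\alpha|$.

This does not conflict with the need for smoothness in Gärtner's theorem. That theorem concerns a single increment, whereas A3′ controls conditional moments on every short interval.

**4.3. Continuity of $H$ cannot replace (3.1).** Let $d=1$, $F=[-1,0]$ and $b(y)=\min(1,\sqrt{y^+})$. For $\varepsilon\le1/10$, let $x^\varepsilon$ solve

$$\dot x^\varepsilon=b(x^\varepsilon)+\varepsilon,\qquad x^\varepsilon(0)=x.$$

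Then A1 holds with $K=2$. With $H(y,\alpha)=b(y)\alpha$ we have $|R_x^{\varepsilon,\Delta}(t,\alpha)|\le(\varepsilon+\sqrt{2\Delta})|\alpha|$, so A2 holds, even in its two-sided form. The action is zero on solutions of $\dot\phi=b(\phi)$ and infinite on all other paths.

If $x\in[-\varepsilon^2,0]$, the path is positive after time $\varepsilon$, and $\frac d{dt}\sqrt{x^\varepsilon}\ge\frac12$ while $0<x^\varepsilon<1$. Hence

$$x^\varepsilon(1)\ge(1-\varepsilon)^2/4>1/5.$$

For $x=0$ the zero path has zero action, so (iv) fails. For $x=-\varepsilon^2$ the set $\Phi_x(1)$ contains only the constant path, so $P_x\{x^\varepsilon\notin\Phi_x(1)^{1/5}\}=1$ and (3.4) fails.

In particular, the uniform estimate (3.4), which is asserted at the end of the proof of Theorem 2.1 in [6], does not follow from A1 and A2 alone. The statement of that theorem is unaffected. Under A1 and A2 one has the uniform estimate (2.3), and under A1 and A3′ one also has (3.4). See Salins [13] for the role that continuity of the level sets plays in comparing different notions of uniformity.
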